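# Convergence of Least Squares Temporal Difference Methods over Growing Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy LSTD(λ), with stepsize $1/(t+1)$, on a finite state space. The behavior chain is irreducible, allows every transition of the target chain, and differs from it. The algorithm is known to converge almost surely for each fixed discount factor $\alpha<1$ and each fixed $\lambda$. We determine how far this convergence is uniform as $\alpha\lambda$ approaches 1. For a deterministic nondecreasing sequence $\beta_t<1$, the errors of the LSTD matrix and vector tend to zero almost surely, uniformly over $\alpha\lambda\le\beta_t$, if
$$\sum_t t^{-1-(1-\beta_t)/H}<\infty ,$$
where $H$ is a relative entropy rate between the two chains. If the series diverges and the features and costs are nondegenerate, the uniform error is almost surely unbounded. The critical horizon $1/(1-\alpha\lambda)$ is therefore $\log t/(H\log\log t)$. For errors divided by the horizon we prove a second exact test, with critical horizon $\log t/(H\log\log\log t)$. We also treat time-varying $\lambda$ and, for a target chain with one recurrent class, give a weak law that holds for all horizons.

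## 1. Overview

Off-policy evaluation estimates the cost of a target policy in a Markov decision process from data generated by a behavior policy. Let $\mathcal I=\{1,\dots,n\}$ index the state-action pairs, which we call states. The behavior and target policies induce transition matrices $P$ and $Q$ on $\mathcal I$. We assume that $P$ is irreducible and that $q_{ij}=0$ whenever $p_{ij}=0$, written $Q\prec P$. Put $\rho_{ij}=q_{ij}/p_{ij}$, with $0/0=0$.

A transition costs $g(i,j)$. Since this cost does not depend on the next action, its conditional mean $g(i)=\sum_jp_{ij}g(i,j)$ is the same under both policies. For a discount factor $\alpha<1$, the cost of the target policy is $J^*=(I-\alpha Q)^{-1}g$. It is approximated by $\Phi r$, where $\Phi$ is a feature matrix with rows $\phi(i)'$.

Let $(i_0,i_1,\dots)$ be a trajectory of $P$, and write $\phi_t=\phi(i_t)$ and $\beta=\alpha\lambda$. The off-policy LSTD(λ) algorithm (Bertsekas & Yu, 2009), which extends the on-policy methods of (Bradtke & Barto, 1996; Boyan, 1999), is
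$$Z_t=\beta\rho_{i_{t-1}i_t}Z_{t-1}+\phi_t,\tag{1}$$
$$b_t=\tfrac{t}{t+1}b_{t-1}+\tfrac1{t+1}Z_t\,g(i_t,i_{t+1}),$$
$$C_t=\tfrac{t}{t+1}C_{t-1}+\tfrac1{t+1}Z_t(\alpha\rho_{i_ti_{t+1}}\phi_{t+1}-\phi_t)'.$$
Its output $r_t$ solves $C_tr+b_t=0$. This is a sample version of the projected Bellman equation $\bar Cr+\bar b=0$, where
$$\bar b=\Phi'\Xi(I-\beta Q)^{-1}g,\qquad \bar C=\Phi'\Xi(I-\beta Q)^{-1}(\alpha Q-I)\Phi,$$
and $\Xi$ is the diagonal matrix of the stationary distribution $\xi$ of $P$.

Yu (2010, Theorem 3) proved that $(b_t,C_t)\to(\bar b,\bar C)$ almost surely for each fixed $\alpha<1$ and $\lambda\in[0,1]$; see also (Yu, 2012). The result was later extended to emphatic weighting with state-dependent discounting (Yu, 2015), and to history-dependent choices of $\lambda$ that keep the trace $Z_t$ bounded (Yu et al., 2018). For on-policy data there are finite-sample bounds (Tagorti & Scherrer, 2015) and methods that select $\lambda$ from the data (Mann et al., 2016).

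The off-policy theorems just cited do not say how long a horizon $1/(1-\beta)$ a trajectory of length $t$ can support. The question arises when $\alpha$ is near 1 and $\lambda$ is increased to reduce the approximation bias. It also arises when the parameters are chosen after seeing the data. We answer it, under the assumptions of (Yu, 2010) and for $Q\ne P$, as follows.

- Two series tests give almost sure convergence uniformly over $\beta\le\beta_t$, one for the absolute error and one for the error divided by the horizon. Both tests are necessary for nondegenerate problems (Theorem 1). A constant sequence $\beta_t$ passes both, so Yu's convergence statement is a special case.
- The first test also governs the on-line algorithm with a time-varying parameter (Theorem 2).
- If $Q$ has one recurrent class, then for all $\beta\in[0,1]$ the algorithm estimates, to leading order in probability, the multistep series cut off at $\log t/H$ steps (Theorem 3).

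Corollaries 1 and 2 carry these results over to the computed solutions. To our knowledge, no exact condition of this kind was known for off-policy temporal difference methods.

The scale $\log t/H$ has precedents. Importance sampling needs a sample size exponential in the relative entropy (Chatterjee & Diaconis, 2018), and the same threshold governs the weak law for sums of independent random products (Cranston & Molchanov, 2005; Kabluchko, 2009). Hu & Wager (2023) obtain mean-square consistent estimates of average reward from importance weights over logarithmically long windows. Our problem is different because it concerns almost sure convergence of overlapping products of all lengths along one trajectory.

We borrow the truncation of the trace at a finite lag from (Yu, 2010). We also use the change of measure that underlies power-tail results for linear recursions (Kesten, 1973; Roitershtein, 2007). The main work is to obtain estimates that are uniform as $\beta\to1$ and lose no logarithmic factor, since such a loss would change the tests.

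Section 2 fixes notation, Section 3 states the results, and Section 4 contains the proofs.

## 2. Notation and Specifications

The norm $\|\cdot\|$ of a vector or matrix is its largest absolute entry, and $\mathbf 1$ is the vector of ones. We write $\mathbf P_i,E_i$ for the law and expectation of the behavior chain started at $i$, and $\mathbf Q_i,E_i^Q$ for those of the target chain. Let $\mathcal F_t=\sigma(i_0,\dots,i_t)$, $\bar\rho=\max_{i,j}\rho_{ij}$, and
$$L_s^t=\rho_{i_si_{s+1}}\cdots\rho_{i_{t-1}i_t},\qquad L_t^t=1 .$$
Thus $L_0^m$ is the density of $\mathbf Q_i$ with respect to $\mathbf P_i$ on $\mathcal F_m$.

As in (Yu, 2010), we treat $b_t$ and $C_t$ together. Given a vector-valued function $\psi$ of a transition, put $\psi_t=\psi(i_t,i_{t+1})$ and
$$G_t(\beta)=\tfrac t{t+1}G_{t-1}(\beta)+\tfrac1{t+1}Z_t\psi_t',\tag{2}$$
where $Z_t$ follows (1). The initial values $z_0,G_0$ and the law of $i_0$ are arbitrary and do not depend on $\beta$. Let $\Psi$ have rows $\sum_jp_{ij}\psi(i,j)'$. The intended limit is
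$$G^*(\beta)=\sum_{m\ge0}\beta^mA_m,\qquad A_m=\Phi'\Xi Q^m\Psi .$$
The choice $\psi=g$ gives $b_t$ and $\bar b$. The matrices $C_t$ and $\bar C$ are combinations, with coefficients $\alpha$ and $-1$, of the choices $\psi(i,j)=\rho_{ij}\phi(j)$ and $\psi(i,j)=\phi(i)$.

**Assumption 1.** *$P$ is irreducible, $Q\prec P$, and $Q\neq P$.*

Let $h(i)=\sum_jq_{ij}\log\rho_{ij}\ge0$. For a recurrent class $R$ of $Q$, let $H_R$ be the mean of $h$ under the stationary distribution of $Q$ on $R$. Define
$$H=\max_RH_R .$$
Each $H_R$ is positive. Otherwise the rows of $P$ and $Q$ would agree on $R$, so $R$ would be closed under $P$, and irreducibility would give $Q=P$.

A *schedule* is a deterministic nondecreasing sequence $\beta_t\in[0,1)$. We write $\delta_t=1-\beta_t$. For $a\in\{0,1\}$, consider the condition
$$\delta_t\log t\to\infty\quad\text{and}\quad\sum_t\delta_t^{\,a}\,t^{-1-\delta_t/H}<\infty.\tag{S$_a$}$$
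For $a=0$ the first requirement follows from the second (Lemma 3).

The converse statements need features that do not cancel in the trace. Along a path $\omega$ of positive $P$-probability, recursion (1) with $\beta=1$ acts as an affine map $z\mapsto L(\omega)z+e(\omega)$.

**Assumption 2.** *There are a recurrent class $R$ of $Q$ with $H_R=H$, a state $i^*\in R$, and two such paths $\omega_1,\omega_2$ from $i^*$ to $i^*$ whose maps do not commute:*
$$(L(\omega_1)-1)\,e(\omega_2)+(1-L(\omega_2))\,e(\omega_1)\ne0 .\tag{3}$$

This assumption is mild. By Lemma 1 below, $L_0^m\to\infty$ almost surely under $\mathbf Q_{i^*}$, and $L_0^m\to0$ almost surely under $\mathbf P_{i^*}$. Since $i^*$ is recurrent for both chains, we can choose $L(\omega_1)>1>L(\omega_2)$. If some vector $\Phi r$ is nonnegative, and positive at $i^*$, then $r'e(\omega_1)$ and $r'e(\omega_2)$ are positive, so (3) holds. In particular, it holds when $\mathbf 1$ is in the span of the features. Since (3) is linear in $\Phi$, it holds for all $\Phi$ outside a proper linear subspace.

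## 3. Main Results

### 3.1. Almost Sure Convergence

Define the absolute ($a=0$) and normalized ($a=1$) uniform errors
$$\mathcal E^{(a)}_t=\sup_{0\le\beta\le\beta_t}(1-\beta)^a\,\|G_t(\beta)-G^*(\beta)\| .$$

**Theorem 1.** *Let Assumption 1 hold, let $\{\beta_t\}$ be a schedule, and let $a\in\{0,1\}$.*

*(i) If $(\mathrm S_a)$ holds, then $\mathcal E_t^{(a)}\to0$ almost surely.*

*(ii) Suppose Assumption 2 holds and $\psi(i,j)\ne0$ for some $i\in R$ and $j$ with $p_{ij}>0$. If $(\mathrm S_a)$ fails, then $\limsup_t\mathcal E_t^{(a)}=\infty$ almost surely.*

For example, suppose that for large $t$
$$\frac1{1-\beta_t}=\frac{c\,\log t}{H\log\log t}\quad(a=0),\qquad\text{or}\qquad \frac1{1-\beta_t}=\frac{c\,\log t}{H\log\log\log t}\quad(a=1).$$
In each case $(\mathrm S_a)$ holds exactly when $c<1$. The schedule $\delta_t=1/\sqrt{\log(t+2)}$ satisfies both conditions for every $H$, so it needs no knowledge of the model.

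In the on-policy case $Q=P$, the proof gives the conclusion of (i) whenever $\delta_t\ge t^{-1/5}$ for large $t$. We do not claim that this on-policy range is sharp.

Changing $\beta$ in (2) requires reprocessing the data. The on-line alternative uses a factor $\hat\beta_t$ at step $t$ of (1). Call the resulting iterates $\hat Z_t$ and $\hat G_t$. Put $w_{k,m}=\hat\beta_k\hat\beta_{k-1}\cdots\hat\beta_{k-m+1}$ for $0\le m<k$, and $w_{k,m}=0$ for $m\ge k$. The quantity being estimated is then
$$\bar G_t=\sum_m\bar w_{t,m}A_m,\qquad \bar w_{t,m}=\frac1{t+1}\sum_{k=1}^tw_{k,m}.$$

**Theorem 2.** *Let Assumption 1 hold and let $\{\beta_t\}$ be a schedule. If $(\mathrm S_0)$ holds, then almost surely $\hat G_t-\bar G_t\to0$, uniformly over all nondecreasing sequences with $0\le\hat\beta_k\le\beta_k$. If $(\mathrm S_0)$ fails, and $\Phi$ and $\psi$ are as in Theorem 1(ii), then $\limsup_t\|\hat G_t-\bar G_t\|=\infty$ almost surely for $\hat\beta_k=\beta_k$.*

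Because the convergence is uniform, $\beta$ in Theorem 1 and $\{\hat\beta_k\}$ in Theorem 2 may depend on the data.

### 3.2. Behavior at Longer Horizons

**Theorem 3.** *Let Assumption 1 hold, and suppose $Q$ has one recurrent class. With $m_t=\lfloor\log t/H\rfloor$,*
$$\sup_{0\le\beta\le1}\ \frac{\big\|G_t(\beta)-\sum_{m=0}^{m_t}\beta^mA_m\big\|}{\sum_{m=0}^{m_t}\beta^m}\ \to\ 0\quad\text{in probability.}$$

Let $\zeta$ be the stationary distribution of $Q$, and put $A_\infty=\Phi'\xi\zeta'\Psi$. The sums $\sum_{m<k}(Q^m-\mathbf 1\zeta')=(I-Q+\mathbf 1\zeta')^{-1}(I-Q^k)$ are bounded. By summation by parts, so are the sums $\sum_{m<k}\beta^m(A_m-A_\infty)$, uniformly in $\beta$. Hence, if $\delta_t\log t\to u\in(0,\infty)$, then
$$\delta_tG_t(\beta_t)\to(1-e^{-u/H})A_\infty\ \text{ in probability,}\qquad\text{whereas}\qquad\delta_tG^*(\beta_t)\to A_\infty .$$
At a horizon of order $\log t$, the algorithm therefore misses a fixed fraction of its target.

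Without any discounting, $G_t(1)/\log t\to A_\infty/H$ in probability. A similar logarithm appears for random walks in a random environment with tail index 1 (Kesten et al., 1975).

### 3.3. Consequences for Policy Evaluation

The gap between the two tests suggests a rank-one modification of the algorithm. Let
$$\tilde C_t=C_t-\tfrac1{t+1}Z_{t+1}\phi_{t+1}',$$
and let $\tilde r_t$ solve $\tilde C_tr+b_t=0$. For on-policy data this is, up to endpoint conventions, the "uncorrected" LSTD(λ) of Osogami (2020). Write $r^*=-\bar C^{-1}\bar b$. We count the error of a solution as infinite when its sample matrix is singular.

**Corollary 1.** *Let Assumption 1 hold and let $\{\beta_t\}$ be a schedule.*

*(i) Fix $K_0<\infty$. Consider the pairs $(\alpha,\lambda)\in[0,1]^2$ with $\alpha\lambda\le\beta_t$ and $\|\bar C^{-1}\|\le K_0$. Almost surely and uniformly over these pairs, $(1-\alpha\lambda)\|r_t-r^*\|\to0$ under $(\mathrm S_0)$, and $(1-\alpha\lambda)\|\tilde r_t-r^*\|\to0$ under $(\mathrm S_1)$.*

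*(ii) Let $\lambda=1$. Suppose $\Phi$ has full column rank and its span contains $\mathbf 1$, $Q$ has one recurrent class, and $\zeta'g\ne0$. Then $\sup_{\alpha\le\beta_t}(1-\alpha)\|r_t-r^*\|\to0$ almost surely if and only if $(\mathrm S_0)$ holds. The same convergence holds for $\tilde r_t$ if and only if $(\mathrm S_1)$ holds.*

One slowly increasing sequence $\lambda_t$ can also serve all discount factors at once, including $\alpha=1$. Compute $\hat Z_t$ with factors $\hat\beta_t=\alpha\lambda_t$ and the augmented features $[\mathbf 1\ \Phi]$. Let $(\hat\eta_t,\hat r_t)$ solve
$$\sum_{k=1}^t\hat Z_k\big(g(i_k,i_{k+1})-\eta+(\alpha\rho_{i_ki_{k+1}}\phi_{k+1}-\phi_k)'r\big)=0 .\tag{4}$$
The extra unknown $\eta$ is a familiar device in average cost problems; see (Zhang et al., 2021) for the one-step off-policy case.

**Corollary 2.** *Let Assumption 1 hold. Suppose $Q^m\to\mathbf 1\zeta'$ and $[\mathbf 1\ \Phi]$ has full column rank. Let $\lambda_t\to1$ be a schedule satisfying $(\mathrm S_0)$. Let $\nu_\alpha\mathbf 1+\Phi r_\alpha$ be the best $\xi$-weighted least squares approximation of the centered cost*
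$$J_\alpha=\sum_{m\ge0}\alpha^m(Q^m-\mathbf 1\zeta')g .$$
*Then, almost surely, for all large $t$ equation (4) has a unique solution for every $\alpha\in[0,1]$, and*
$$\sup_{0\le\alpha\le1}\Big(\|\hat r_t-r_\alpha\|+|\hat\eta_t-\zeta'g-(1-\alpha)\nu_\alpha|\Big)\to0 .$$

At $\alpha=1$ this yields the exact average cost and the best approximation of the differential cost. The cost need not be representable by the features, and no projected Bellman equation is assumed to be solvable.

## 4. Details of Analysis

Assumption 1 is in force unless stated otherwise. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on time, lag, $\alpha$, $\beta$, or a truncation level. For a given $\beta$, write $X_s^t=\beta^{t-s}L_s^t$. The letter $T$ always ranges over powers of 2.

### 4.1. Preliminary Estimates

**Lemma 1.**

*(i) There is $\theta<1$ such that $E_i(L_0^m)^s\le K\theta^m$ for $s\in\{\frac14,\frac12,\frac34\}$.*

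*(ii) Under $\mathbf Q_i$,*
$$\log L_0^m=\sum_{k<m}\bar h(i_k)+M_m+f(i_0)-f(i_m),$$
*where $M$ is a martingale with $M_0=0$ and bounded increments. Here $\bar h\le H$, and $\bar h=H_R$ on each recurrent class $R$. If there is only one such class, then $\bar h\equiv H$.*

*(iii) There is a constant $v>0$ with the following property. For $\beta=1-\delta\in[0,1)$, put*
$$\varepsilon=\min\Big\{\frac14,\ \frac{\delta}{H+v\delta/H}\Big\},\qquad \chi(u)=\min\{u^{3/2},u^{1/2}\}.$$
*Then for all $z\ge1$,*
$$\sum_m\beta^m\mathbf Q_i(L_0^m>z)\le Kz^{-\varepsilon}/\delta,\tag{5}$$
$$\mathbf P_i\big(\sup_mX_0^m>z\big)\le Kz^{-1-\varepsilon},\tag{6}$$
$$\sum_mE_i\,\chi(X_0^m/z)\le Kz^{-1-\varepsilon}.\tag{7}$$

*Proof.* (i) From any $i$, the behavior chain can reach in fewer than $n$ steps a state at which the rows of $P$ and $Q$ differ. So $\mathbf P_i\ne\mathbf Q_i$ on $\mathcal F_n$, and $L_0^n$ is nonconstant with mean 1. Strict concavity gives $\max_iE_i(L_0^n)^s<1$. Now apply the Markov property to blocks of length $n$.

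(ii) Let $\bar h=Q^\infty h$, where $Q^\infty$ is the Cesàro limit of $Q^m$, and let $f$ solve the Poisson equation $f-Qf=h-\bar h$. Each $\bar h(i)$ is a convex combination of the $H_R$, weighted by the absorption probabilities. The variables $\log\rho_{i_ki_{k+1}}+f(i_{k+1})-f(i_k)-\bar h(i_k)$ are bounded martingale differences under $\mathbf Q_i$.

(iii) By Hoeffding's lemma there is $v>0$ such that $\exp(sM_m-vs^2m)$ is a $\mathbf Q_i$-supermartingale for every real $s$. Since $\varepsilon\le\delta/H$, we have $\varepsilon H+v\varepsilon^2\le\delta$. Let $\sigma$ be the first $m$ with $L_0^m>z$. On $\{\sigma<\infty\}$,
$$\beta^\sigma z^\varepsilon\le e^{-\delta\sigma}(L_0^\sigma)^\varepsilon\le K\exp(\varepsilon M_\sigma-v\varepsilon^2\sigma).$$
Optional stopping gives $E_i^Q[\beta^\sigma;\sigma<\infty]\le Kz^{-\varepsilon}$. Since $\sum_{m\ge\sigma}\beta^m=\beta^\sigma/\delta$, this proves (5).

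Let $\tau\ge\sigma$ be the first $m$ with $X_0^m>z$. Then (6) follows from
$$\mathbf P_i(\tau<\infty)=E_i^Q[1/L_0^\tau;\tau<\infty]\le z^{-1}E_i^Q[\beta^\sigma;\sigma<\infty].$$

We have $X_0^\tau\le\bar\rho z$. The strong Markov property, part (i) and (6) therefore give
$$U(z):=\sum_mE_i\big[(X_0^m)^{1/2};X_0^m>z\big]\le Kz^{1/2}\,\mathbf P_i(\tau<\infty)\le Kz^{-1/2-\varepsilon}.$$
Splitting the values of $X_0^m$ into $[0,1]$ and dyadic intervals, and using $\varepsilon\le\frac14$, we get
$$\sum_mE_i\big[(X_0^m)^{3/2};X_0^m\le z\big]\le K+\sum_{p\ge0:\,2^p<z}2^{p+1}U(2^p)\le Kz^{1/2-\varepsilon}.$$
These two bounds prove (7). □

Next we separate the contributions of different lags. Put $Y_{k,m}=\phi_{k-m}L_{k-m}^k\psi_k'$ for $k>m$, and $Y_{k,m}=0$ otherwise. For $k>m$, the mean of $Y_{k,m}$ under the stationary behavior chain is $A_m$. Define
$$\Delta_m(t)=\frac1t\max_{s\le t}\Big\|\sum_{k=1}^s(Y_{k,m}-A_m)\Big\| .$$
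Note that $E\Delta_m(t)\le K$, and that $t\Delta_m(t)$ is nondecreasing in $t$.

**Lemma 2.** *For $y\ge1$ we have $\Delta_m(t)\le\Delta_m^y(t)+K\Lambda_m^y(t)$, where $\Delta^y_m(t)\ge0$ satisfies $E\Delta_m^y(t)\le K(m+1)\sqrt{y/t}$, and*
$$\Lambda_m^y(t)=\frac1t\sum_{j=1}^tL_j^{j+m}1\{L_j^{j+m}>y\}+\sum_i\mathbf Q_i(L_0^m>y).$$

*Proof.* Define $\Delta_m^y$ like $\Delta_m$, using the truncated terms $Y_{k,m}1\{L_{k-m}^k\le y\}$ and their stationary mean. The discarded terms and their stationary mean contribute at most $K\Lambda_m^y(t)$.

Let $F_j$ be a fixed entry of the truncated term with $k=j+m$. It is a function of $(i_j,\dots,i_{j+m+1})$, and $EF_j^2\le Ky$. Also $E[F_j\mid\mathcal F_j]=\bar F(i_j)$ for a function with $|\bar F|\le K$. Write
$$F_j-\bar F(i_j)=\sum_{l=1}^{m+1}\big(E[F_j\mid\mathcal F_{j+l}]-E[F_j\mid\mathcal F_{j+l-1}]\big).$$
For each $l$, the summands are martingale differences in $j$ with second moments at most $Ky$. By Doob's inequality, their largest absolute partial sum up to time $t$ has mean at most $K\sqrt{ty}$.

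By the Poisson equation for $P$, the partial sums of $\bar F(i_j)-\xi'\bar F$ are a martingale with bounded increments plus a bounded term. They contribute at most $K\sqrt t$. The indices $k\le m$ contribute at most $Km$. Dividing by $t$ completes the proof. □

**Lemma 3.** *Let $u_t=\delta_t^{\,a}t^{-\delta_t/H}$. If $\delta_t\log t\ge H$ for large $t$, then $\sum_tu_t/t<\infty$ if and only if $\sum_Tu_T<\infty$. Under $(\mathrm S_a)$, $u_t/\delta_t\to0$. For $a=0$, convergence of $\sum_tu_t/t$ alone implies $\delta_t\log t\to\infty$.*

*Proof.* The function $\delta\mapsto\delta^as^{-\delta/H}$ is nonincreasing for $\delta\ge H/\log s$. So for large $t\le s\le2t$,
$$u_s\ge\delta_t^{\,a}s^{-\delta_t/H}\ge2^{-1/H}u_t.$$
Thus $cu_T\le u_t\le Ku_{2T}$ for $T\le t\le 2T$, which proves the equivalence.

For $a=1$, the claim $u_t/\delta_t\to0$ restates $\delta_t\log t\to\infty$. For $a=0$, both remaining claims follow from
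$$\sum_{s\ge t}s^{-1-\delta_s/H}\ge\int_t^\infty s^{-1-\delta_t/H}\,ds=Hu_t/\delta_t\ge Hu_t .\qquad\square$$

### 4.2. Proof of Convergence in Theorems 1 and 2

Assume $(\mathrm S_a)$. We first show that
$$\Gamma_t:=\sup_{\beta\le\beta_t}(1-\beta)^a\sum_m\beta^m\Delta_m(t)\to0\quad\text{almost surely}.\tag{8}$$
Since $\Gamma_t\le2\Gamma_T$ for $T/2<t\le T$, it suffices to consider large dyadic $T$. Put
$$\ell=\log T,\quad\beta=\beta_T,\quad\delta=\delta_T,\quad N=\lceil\ell^2\rceil,\quad y=T/\ell^{12},\quad x=T/\delta^a .$$
We have $\delta\ge1/\ell$ and $\sum_T\ell^{-2}<\infty$. With $\varepsilon$ as in Lemma 1,
$$x^{-\varepsilon}\le y^{-\varepsilon}\le K(T^{-\delta/H}+\ell^{-2}).\tag{9}$$
Indeed, if $\delta\le\ell^{-1/2}$, then $\delta/H-K\delta^2\le\varepsilon\le\delta/H$, so $\varepsilon\log y\ge\delta\ell/H-K$. Otherwise $\varepsilon\log y\ge c\sqrt\ell$.

**Step 1: long lags and small products.** Let
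$$\Gamma_T^0=\sum_{m\le N}\Delta_m^y(T)+\sum_{m>N}\beta^m\Delta_m(T).$$
By Lemma 2, $E\Gamma_T^0\le KN^2\ell^{-6}+K\beta^N/\delta\le K\ell^{-2}$. This is summable over $T$, so $\Gamma_T^0\to0$ almost surely.

The term $\Lambda_m^y(T)$ vanishes unless $\bar\rho^{\,m}>y$. Since $\delta\ell\to\infty$, this inequality forces $m\ge1/\delta$ for large $T$. For such $m$, the function $b\mapsto(1-b)^ab^m$ is nondecreasing on $[0,\beta]$. Therefore
$$\Gamma_T\le\Gamma_T^0+K\delta^aB+KV/x,$$
where
$$B=\sum_{i,m}\beta^m\mathbf Q_i(L_0^m>y),\qquad V=\sum_{j=1}^T\sum_{m\le N}X_j^{j+m}1\{L_j^{j+m}>y\}.$$
By (5), (9) and Lemma 3, $\delta^aB\le K(u_T/\delta+1/\ell)\to0$. It remains to show that $V/x\to0$.

**Step 2: capping the large products.** Define
$$W_j=\sum_{m\le N}(X_j^{j+m}\wedge x)\,1\{L_j^{j+m}>y\},\qquad \bar W_j=E[W_j\mid\mathcal F_j]\in[0,B].$$
By (6) and (9),
$$\mathbf P\Big(V\ne\sum_{j=1}^TW_j\Big)\le KTx^{-1-\varepsilon}\le K(u_T+\ell^{-2}).\tag{10}$$
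This is summable by Lemma 3, so almost surely $V=\sum_jW_j$ for all large $T$. Also $\sum_j\bar W_j/x\le\delta^aB\to0$. We are left with the centered sum $\sum_j(W_j-\bar W_j)/x$.

**Step 3: overlapping products.** We claim that for each $j$,
$$\sum_{j'=j}^{j+N-1}E[W_jW_{j'}]\le N/\delta^2+Kx^{1-\varepsilon}.\tag{11}$$
After dropping the indicators, the left side is bounded by a sum of terms $E[(X_j^k\wedge x)(X_{j'}^{k'}\wedge x)]$ with $k\ge j$ and $k'\ge j'$. A term with $k\le j'$ is at most $\beta^{k-j}\beta^{k'-j'}$. These terms total at most $N/\delta^2$.

For $k>j'$, split the union of the two time intervals into three consecutive pieces:
$$X_{(1)}=X_j^{j'},\qquad X_{(2)}=X_{j'}^{k\wedge k'},\qquad X_{(3)}=X_{k\wedge k'}^{k\vee k'} .$$
Then $X_j^kX_{j'}^{k'}=X_{(1)}X_{(2)}^2X_{(3)}$. Apply the inequality $u\wedge x\le x^{1-s}u^s$ to both capped factors, with $s=\frac34$ if $X_{(2)}\le x$ and $s=\frac14$ otherwise. This gives
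$$(X_j^k\wedge x)(X_{j'}^{k'}\wedge x)\le x^2\big(X_{(1)}^{1/4}+X_{(1)}^{3/4}\big)\,\chi(X_{(2)}/x)\,\big(X_{(3)}^{1/4}+X_{(3)}^{3/4}\big).$$
Each triple of lengths of the pieces arises from at most two triples $(j',k,k')$. Take conditional expectations from the last piece to the first, and sum over the three lengths. The outer pieces contribute constants by Lemma 1(i). The middle piece contributes $Kx^{-1-\varepsilon}$ by (7). This proves (11).

Since $W_j$ is $\mathcal F_{j+N}$-measurable, $W_j-\bar W_j$ and $W_{j'}-\bar W_{j'}$ are orthogonal when $j'\ge j+N$. For closer pairs, the mean of their product is at most $E[W_jW_{j'}]+B^2$, and $B\le n\ell$. Hence
$$E\Big[\Big(\frac1x\sum_{j=1}^T(W_j-\bar W_j)\Big)^2\Big]\le \frac{KT(\ell^4+x^{1-\varepsilon})}{x^2}\le K\Big(\frac{\ell^4}T+u_T+\ell^{-2}\Big).$$
The right side is summable over $T$. This proves (8).

**Step 4: the iterates.** Unrolling (1) and (2) gives, for any $\beta\le\beta_t$,
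$$(t+1)\big(G_t(\beta)-G^*(\beta)\big)=G_0-G^*(\beta)+\sum_{k=1}^t\beta^kL_0^kz_0\psi_k'+\sum_m\beta^m\sum_{k=1}^t(Y_{k,m}-A_m).$$
For $t\le T$, the first three terms have total norm at most $K(1/\delta_T+\sum_k\beta_T^kL_0^k)$. This bound has mean at most $K/\delta_T$, and $\sum_T1/(T\delta_T)<\infty$. So these terms are $o(t)$ almost surely, uniformly in $\beta$. The last term is controlled by (8). This proves Theorem 1(i).

For Theorem 2, the initial terms obey the same bound, and the last term becomes $\sum_m\sum_kw_{k,m}(Y_{k,m}-A_m)$. The weights $w_{k,m}$ are nondecreasing in $k$, and are at most $\beta_t^m$ for $k\le t$. Summation by parts gives
$$\Big\|\sum_{k=1}^tw_{k,m}(Y_{k,m}-A_m)\Big\|\le2\beta_t^m\,t\Delta_m(t)$$
for all admissible sequences $\{\hat\beta_k\}$ simultaneously. Now apply (8) with $a=0$. □

Finally, suppose $Q=P$. Lemma 2 still holds, and $\Lambda_m^1=0$. Thus $E\Gamma_T\le K\delta_T^{-2}T^{-1/2}$, which is summable if $\delta_t\ge t^{-1/5}$. Step 4 is unchanged, which proves the on-policy remark after Theorem 1.

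### 4.3. Proof of Divergence in Theorems 1 and 2

The following lemma produces traces so large that a single transition disturbs the whole average.

**Lemma 4.** *Let Assumption 2 hold, and suppose $(\mathrm S_a)$ fails. Fix $\bar i\in R$ and $\bar j$ with $p_{\bar i\bar j}>0$. There is a schedule $\tilde\beta_t=1-\tilde\delta_t\le\beta_t$, with $\tilde\delta_t\to0$ and $\tilde\delta_t\ge1/\log t$ for large $t$, that has the following property.*

*For each $T$, let $Z^T$ be a trace computed with deterministic decay factors, which lie in $[\tilde\beta_T,1]$ after time $T$. Then for each $\kappa\ge1$, almost surely for infinitely many $T$ there is a time $t$ with*
$$T<t<2T,\qquad(i_t,i_{t+1})=(\bar i,\bar j),\qquad\|Z_t^T\|\ge\kappa T/\tilde\delta_T^{\,a}.\tag{12}$$

*Proof.* **Step 1: the schedule.** If $\delta_t\log t\to\infty$, then the series in $(\mathrm S_a)$ diverges, and we take $\tilde\beta_t=\beta_t$.

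Otherwise there are $K_1\ge\max\{1,H\}$ and times $t_k$ with $\log t_1\ge K_1$, $t_{k+1}\ge t_k^2$, and $\delta_{t_k}\le K_1/\log t_k$. Put $\tilde\delta_t=K_1/\log t_k$ on $[t_k,t_{k+1})$, and $\tilde\delta_t=1$ before $t_1$. By comparison with an integral, each interval contributes at least $H(e^{-K_1/H}-e^{-2K_1/H})$ to the series for this schedule.

In both cases the series diverges, which forces $\tilde\delta_t\to0$. Define $u_T$ from the new schedule. Lemma 3 gives $\sum_Tu_T=\infty$.

Write $\ell=\log T$, $\beta=\tilde\beta_T$ and $\delta=\tilde\delta_T$. The values of $T$ with $\delta>\ell^{-1/2}$ contribute at most $\sum_Te^{-\sqrt\ell/H}<\infty$ to this sum. So we may restrict attention to large $T$ with $\delta\le\ell^{-1/2}$.

Call a time satisfying (12) a *hit*. We will show that
$$\mathbf P(\text{there is a hit}\mid\mathcal F_T)\ge cu_T,\tag{13}$$
where $c$ may depend on $\kappa$. The event in (13) belongs to $\mathcal F_{2T}$. Lévy's conditional Borel–Cantelli lemma states that adapted events occur infinitely often, almost surely, when their successive conditional probabilities have an infinite sum. So (13) proves the lemma.

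**Step 2: amplifying paths.** Let $x=\kappa_1T/\delta^a$, with a constant $\kappa_1\ge1$ to be chosen. Under $\mathbf Q_{i^*}$ we have $\log L_0^m=mH+M_m+O(1)$, and $M_m/m\to0$ almost surely. Hence there is $c_0\in(0,1)$ such that, with $\mathbf Q_{i^*}$-probability at least $\frac34$, $L_0^m\ge c_0e^{mH/2}$ for all $m$. For large $T$ we have $|\log\beta|\le\delta+\delta^2\le H/2$, so on this event $X_0^m\ge c_0$ for all $m$.

Let $m_0=\lceil\ell/H+K_2\sqrt\ell\,\rceil$. For large $T$,
$$m_0\le2\ell/H,\qquad m_0|\log\beta|\le4\sqrt\ell/H,\qquad\log x\le\ell+\log(\kappa_1\ell).$$
By Chebyshev's inequality for $M_{m_0}$, a sufficiently large constant $K_2$ gives $\mathbf Q_{i^*}(X_0^{m_0}>x)\ge\frac34$.

Let $\tau$ be the first $m$ with $X_0^m>x$. The event $\{\tau\le m_0,\ \min_{m\le\tau}X_0^m\ge c_0\}$ has $\mathbf Q_{i^*}$-probability at least $\frac12$. On it, $L_0^\tau\le\bar\rho x\beta^{-m_0}$. Since $m_0|\log\beta|\le\delta\ell/H+K$, its $\mathbf P_{i^*}$-probability is at least
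$$\frac{\beta^{m_0}}{2\bar\rho x}\ge\frac{cu_T}T .$$

Stop each path in this event at $\tau$, and continue it to $\bar i$ by a fixed path in $R$ of fewer than $n$ steps and positive $Q$-probability. We obtain a family $\mathcal P$ of paths from $i^*$ to $\bar i$ with these properties:

- No path is a prefix of another, and each has length at most $m_0+n$.
- Their total $P$-probability is at least $cu_T/T$.
- Along each path $X_0^m\ge c_1$, and at its end $X_0^m\ge c_1x$. Here $c_1\in(0,1)$ does not depend on $T$ or $\kappa_1$.

**Step 3: excluding cancellation.** The closed paths $\omega_1\omega_2$ and $\omega_2\omega_1$ have the same length $d$ and the same likelihood ratio. Started at the same time from the same trace, they produce traces whose difference does not depend on the starting trace. By (3) and continuity, this difference has norm at least some $c_2>0$ whenever the $d$ decay factors are close enough to 1.

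If both are followed by the same path of $\mathcal P$, the difference grows to at least $c_1c_2x$. Choose $\kappa_1\ge2\kappa/(c_1c_2)$. Then for every starting trace and every path of $\mathcal P$, at least one of the two orders ends with a trace of norm at least $\kappa T/\delta^a$.

**Step 4: repeated trials.** Let $S_1$ be the first visit to $i^*$ at or after time $T$. Given $S_l$, wait for the first $k\ge S_l+d$ with $X_{S_l+d}^k<c_1$. Let $S_{l+1}$ be the first visit to $i^*$ at or after that time.

By Lemma 1(i), $\mathbf P_i(X_0^m\ge c_1)\le K\theta^m$. Together with irreducibility, this gives $E[S_l-T\mid\mathcal F_T]\le Kl$. So there is $c_3>0$ such that
$$\mathbf P(S_l\le3T/2\mid\mathcal F_T)\ge\tfrac12\qquad\text{for }l\le c_3T.$$

On $\{S_l\le3T/2\}$, a hit occurs in $[S_l,S_{l+1})$ if the chain follows the appropriate order of $\omega_1$ and $\omega_2$, then a path of $\mathcal P$, and then moves to $\bar j$. Given $\mathcal F_{S_l}$, this has probability at least $cu_T/T$.

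Let $p$ denote the left side of (13). The event that $S_l\le3T/2$ and no hit precedes $S_l$ belongs to $\mathcal F_{S_l}$. Given $\mathcal F_T$, it has probability at least $\frac12-p$ for $l\le c_3T$. Decomposing according to the trial that contains the first hit, we obtain
$$p\ge\lfloor c_3T\rfloor\,\frac{cu_T}T\,\Big(\frac12-p\Big).$$
Since $u_T\le1$, this proves (13). □

To prove Theorem 1(ii), choose $(\bar i,\bar j)$ with $\psi(\bar i,\bar j)\ne0$, and let $Z^T$ use the constant factor $\beta=\tilde\beta_T$. At a hit we have $\beta\le\beta_{t-1}$ and
$$(t+1)\big(G_t(\beta)-G^*(\beta)\big)-t\big(G_{t-1}(\beta)-G^*(\beta)\big)=Z_t^T\psi_t'-G^*(\beta).$$
Since $\|G^*(\beta)\|\le K\log T$, it follows that
$$2T\big(\mathcal E_t^{(a)}+\mathcal E_{t-1}^{(a)}\big)\ge\kappa T\|\psi(\bar i,\bar j)\|-K\log T .$$
Letting $\kappa$ run through the positive integers proves the claim.

For Theorem 2, take $a=0$ and $Z^T=\hat Z$ for every $T$. The same identity holds for $\hat G_t-\bar G_t$, with $G^*(\beta)$ on the right replaced by $\sum_{m<t}w_{t,m}A_m$. This sum has norm at most $KT$, with $K$ independent of $\kappa$, so the same conclusion follows. □

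### 4.4. Proof of Theorem 3

Let $\hat A_m=\frac1{t+1}\sum_{k=1}^tY_{k,m}$. Uniformly in $\beta\in[0,1]$,
$$\Big\|G_t(\beta)-\sum_m\beta^m\hat A_m\Big\|\le\frac Kt\Big(1+\sum_kL_0^k\Big).$$
The right side tends to zero almost surely, because $\sum_k(L_0^k)^{1/2}<\infty$ almost surely by Lemma 1(i). Put $\ell=\log t$, fix $\gamma\in(0,\frac12)$, and divide the lags into three ranges.

*Lags $m\le(1-\gamma)\ell/H$.* Take $y=t^{1-\gamma/2}$. Lemma 1(ii) and Azuma's inequality give $\mathbf Q_i(L_0^m>y)\le t^{-c_\gamma}$ for large $t$, with $c_\gamma>0$. By Lemma 2, the sum of $E\|\hat A_m-A_m\|$ over this range is at most $K\ell(\ell t^{-\gamma/4}+t^{-c_\gamma})$, which tends to zero.

*Lags $(1-\gamma)\ell/H<m\le(1+\gamma)\ell/H$.* Since $\beta^m$ is nonincreasing in $m$, here $\beta^m/\sum_{l\le m_t}\beta^l\le2H/\ell$ for all $\beta$. Also $E\|\hat A_m\|+\|A_m\|\le K$. The contribution of this range to the supremum in the theorem therefore has mean at most $K(\gamma+1/\ell)$, with $K$ independent of $\gamma$.

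*Lags $m>(1+\gamma)\ell/H$.* Take $y=t^{1+\gamma/2}$. For each $j$, $L_j^{j+m}$ is a nonnegative martingale in $m$ with mean 1. By the maximal inequality, with probability at least $1-t/y$, none of these products with $1\le j\le t$ exceeds $y$. On that event, the sum of $\|\hat A_m\|$ over this range is bounded by a variable with mean at most
$$K\sum_i\ \sum_{m>(1+\gamma)\ell/H}\mathbf Q_i(L_0^m\le y).$$
In this range $mH-\log y\ge mH\gamma/3$. By Azuma's inequality the terms are at most $e^{-c_\gamma m}$ for large $t$, so the sum tends to zero.

The denominator in the theorem is at least 1. Letting $t\to\infty$ and then $\gamma\to0$ completes the proof. □

### 4.5. Proofs of the Corollaries

*Proof of Corollary 1.* Substitute $\beta\rho_{i_ki_{k+1}}Z_k=Z_{k+1}-\phi_{k+1}$ into the definition of $C_t$. Telescoping gives
$$(t+1)\tilde C_t=C_0-Z_1\phi_1'+(\alpha-\beta)\sum_{k=1}^tZ_k\rho_{i_ki_{k+1}}\phi_{k+1}'-\sum_{k=2}^{t+1}\phi_k\phi_k'.\tag{14}$$
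Correspondingly,
$$\bar C=(\alpha-\beta)\Phi'\Xi(I-\beta Q)^{-1}Q\Phi-\Phi'\Xi\Phi.$$

(i) We have $0\le\alpha-\beta\le1-\beta$. Under $(\mathrm S_1)$, Theorem 1 and the strong law for $P$ therefore give $\tilde C_t-\bar C\to0$ and $(1-\beta)(b_t-\bar b)\to0$, uniformly. So $\tilde C_t^{-1}$ eventually exists and is uniformly bounded over the stated pairs. Since $\|r^*\|\le K/(1-\beta)$, the claim follows from
$$\tilde C_t(\tilde r_t-r^*)=-(\tilde C_t-\bar C)r^*-(b_t-\bar b).\tag{15}$$
Under $(\mathrm S_0)$, Theorem 1 applies directly to $C_t$ and $b_t$, and the same argument handles $r_t$.

(ii) For $\lambda=1$ we have $\bar C=-\Phi'\Xi\Phi$, so sufficiency follows from (i).

By (14), $\tilde C_t\to\bar C$ uniformly in $\alpha$, whatever the schedule. By (15), convergence for $\tilde r_t$ thus implies $\mathcal E_t^{(1)}\to0$ for $\psi=g$. Assumption 2 holds because $\mathbf 1$ is in the span of $\Phi$. Since $\zeta'g\ne0$, some possible transition from $R$ has nonzero cost. Theorem 1(ii) now shows that $(\mathrm S_1)$ is necessary.

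Suppose next that $(\mathrm S_0)$ fails. Since $H>0$, we can choose $\bar i\in R$ and $\bar j$ with $p_{\bar i\bar j}>0$ and $\rho_{\bar i\bar j}\ne1$. The vector $\Phi r^*$ is the projection of $J^*$, so $(1-\alpha)\Phi r^*\to(\zeta'g)\mathbf 1$ as $\alpha\to1$. Hence the temporal difference
$$D=g(\bar i,\bar j)+\big(\alpha\rho_{\bar i\bar j}\phi(\bar j)-\phi(\bar i)\big)'r^*$$
satisfies $(1-\alpha)D\to(\rho_{\bar i\bar j}-1)\zeta'g\ne0$.

Apply Lemma 4 with $a=0$, $\kappa=1$ and the constant factor $\alpha=\tilde\beta_T$. At a hit, either $C_t$ or $C_{t-1}$ is singular, or
$$Z_tD=(t+1)C_t(r^*-r_t)-tC_{t-1}(r^*-r_{t-1}).$$
By (14) and (1), both $(t+1)\|C_t\|$ and $t\|C_{t-1}\|$ are at most $K(t+\|Z_t\|)$. At a hit this is at most $K\|Z_t\|$. Therefore
$$(1-\alpha)\big(\|r_t-r^*\|+\|r_{t-1}-r^*\|\big)\ge c$$
infinitely often, almost surely. So $(\mathrm S_0)$ is necessary. □

*Proof of Corollary 2.* In this proof, $o(1)$ denotes a coefficient that tends to zero almost surely, uniformly in $\alpha\in[0,1]$. By Theorem 2, equation (4) divided by $t+1$ agrees, up to $o(1)$ in each coefficient, with
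$$[\mathbf 1\ \Phi]'\,\Xi\sum_m\bar w_{t,m}Q^m\big(g-\eta\mathbf 1+(\alpha Q-I)\Phi r\big)=0 .$$

We have $0\le\bar w_{t,m}\le\alpha^m$, and $\bar w_{t,m}=\alpha^m+o(1)$ for each fixed $m$. Put $s_t=\sum_m\bar w_{t,m}$. Then $1/s_t\ge1-\alpha$. For each fixed $k$,
$$\frac1{s_t}\le\frac1{\sum_{m<k}\alpha^m}+o(1)\le1-\alpha+\frac1k+o(1).$$
Hence $1/s_t=1-\alpha+o(1)$. Since $Q^m\to\mathbf 1\zeta'$ geometrically, we also have
$$\sum_m\bar w_{t,m}Q^m=s_t\mathbf 1\zeta'+D_\alpha+o(1),\qquad D_\alpha=\sum_m\alpha^m(Q^m-\mathbf 1\zeta').$$
Here $D_\alpha\mathbf 1=0$, $D_\alpha g=J_\alpha$, and $D_\alpha(\alpha Q-I)=\mathbf 1\zeta'-I$.

Replace $\eta$ by the unknown
$$\nu=s_t\big(\eta-\zeta'g+(1-\alpha)\zeta'\Phi r\big)-\zeta'\Phi r.$$
The inverse substitution has bounded coefficients:
$$\eta=\zeta'g+\nu/s_t+\big(1/s_t-(1-\alpha)\big)\zeta'\Phi r.\tag{16}$$
In the unknowns $(\nu,r)$, equation (4) therefore agrees, up to $o(1)$ in each coefficient, with
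$$[\mathbf 1\ \Phi]'\,\Xi\,(J_\alpha-\nu\mathbf 1-\Phi r)=0 .$$
These are the normal equations for $(\nu_\alpha,r_\alpha)$. Their matrix is nonsingular and does not depend on $\alpha$, and $J_\alpha$ is uniformly bounded. So the solution of (4) is eventually unique and corresponds to $(\nu_\alpha,r_\alpha)+o(1)$. Equation (16) gives the claim for $\hat\eta_t$. □
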